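# A Trichotomy for Best Arm Identification in Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the screening of large compound libraries, we ask how the cost of finding a nearly best arm in a generalized linear bandit grows with the number of arms $K$. The bound of Kazerouni and Wein (2019) is proportional to $K/c_\mu^2$, where $c_\mu$ is the smallest slope of the inverse link function. We determine how much of the factor $K$ must remain when the linear predictors have no lower bound, so that $c_\mu$ may vanish. For canonical links satisfying a mild assumption, in any fixed dimension $d\ge3$, the minimax number of pulls is bounded, of order $\log K$, or of order $K$. An explicit condition on the link decides which. Logistic and Poisson rewards need order $K$ pulls, while gamma and inverse Gaussian rewards need order $\log K$. For exponential rewards, we find the minimax sample complexity up to absolute constants, jointly in $d$, $K\ge d^2$, $c_\mu$, the tolerance and the confidence. Its dependence on $1/c_\mu$ is logarithmic.

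**Key words:** best arm identification, generalized linear bandits, exponential families, lower bounds

## 1. Introduction

In best-arm identification, a decision maker pulls arms until one of them can be declared nearly optimal with high probability. In a generalized linear bandit, the reward distribution of each arm depends on the inner product of a known feature vector and a common unknown parameter. Features are valuable because they may allow the decision maker to stop long before every arm has been tried.

Kazerouni and Wein (2019) introduced this problem for drug design, where outcomes may be binary, integer or continuous. Their simulations often stop after fewer experiments than there are compounds. Their theorem does not explain this. For $K$ arms, $d$ features and tolerance $\epsilon$, it gives roughly $dK/(c_\mu^2\epsilon^2)$ pulls, where $c_\mu$ is the smallest slope of the inverse link function. Moreover, a library may contain compounds that are almost inert, and for nonnegative outcomes this drives $c_\mu$ to zero. We therefore ask for which outcome distributions one can guarantee far fewer than $K$ experiments without any control of $c_\mu$.

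**Literature Review.** For logistic rewards, Faury et al. (2020) and Abeille et al. (2021) move $1/c_\mu$ into an additive term of the regret. Jun et al. (2021) do so for best-arm identification, and Liu et al. (2026) for simple regret. Liu et al. (2024) extend the regret bounds to a class that includes exponential and gamma rewards; see also Bakhtiari et al. (2026) and Kim et al. (2026). For arbitrary arm sets, these bounds retain a term that is polynomial in $1/c_\mu$ or in $K$. Weltz et al. (2023) likewise pay a power of the variance ratio in heteroskedastic linear bandits. The asymptotic results of Ochoa Rivera and Tewari (2024) and Zeng et al. (2026) fix the instance and let the error probability vanish, which hides these terms.

The closest lower bounds are those of Dong et al. (2019) and Jun et al. (2021), who construct logistic instances in which the arms must essentially be searched one by one. The Bernoulli case of our linear lower bound is thus known. We know of no earlier classification of reward families, and of no family previously shown to have an intermediate rate.

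Our algorithms borrow from other areas. The leave-one-out argument follows the inference-dimension method of Kane et al. (2017), and its leverage-score form resembles Cohen et al. (2015). Reweighting unresolved points goes back to Clarkson (1995). We use it as Hopkins et al. (2020) do in labeling $K$ points with $O(d\log^2d\,\log K)$ noiseless sign queries. Their queries may be arbitrary vectors, whereas we can pull only the given arms.

**Our Contribution.** We prove two results.

1. The minimax number of pulls is bounded, of order $\log K$, or of order $K$, and we give the exact criterion for each case (Theorem 1). The result covers every natural exponential family with nonnegative rewards.
2. For exponential rewards, such as survival times whose hazard is linear in the features, the minimax number of pulls at error probability $\delta$ is of order
$$d\min\Bigl\{\log K,\ d\log\frac1{c_\mu}\Bigr\}+\frac d{\epsilon^2}\Bigl(\min\{\log K,d\}+\log\frac1\delta\Bigr)\tag{1}$$
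(Theorem 2). The dependence on $1/c_\mu$ is exponentially better than in the bounds above, and no term can be improved.

Section 2 formulates the problem and Section 3 describes the algorithms. Section 4 states and proves the theorems. Section 5 applies them to particular reward families, and Section 6 concludes.

## 2. Problem Formulation

Let $\nu$ be a measure on $\mathbb R$ that is not concentrated at one point, and define
$$A(z)=\log\int e^{zr}\,\nu(dr),\qquad P_z(dr)=e^{zr-A(z)}\nu(dr).$$
Fix a closed interval $I$ in the interior of $\{A<\infty\}$. The law $P_z$ has mean $\mu(z)=\dot A(z)$ and variance $\dot\mu(z)>0$. Let $c_\mu=\inf_I\dot\mu$ and $k_\mu=\sup_I\dot\mu$. Summing the Kullback–Leibler divergences in both directions gives
$$\mathrm{KL}(P_z\|P_w)\le(z-w)(\mu(z)-\mu(w)).\tag{2}$$

Arm $a\in[K]$ has a known feature vector $x^a\in\mathbb R^d$. The unknown parameter lies in the set $\Theta=\{\theta:\theta^\top x^a\in I\text{ for all }a\}$, which we assume is nonempty. Pulling arm $a$ returns an independent reward with law $P_{\theta^\top x^a}$ and mean $\mu_a$. Let $a^*$ be a best arm, and call arm $a$ *good* if $\mu_{a^*}-\mu_a<\epsilon$.

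**Definition 1.** A possibly randomized strategy is *$(\epsilon,\delta)$-optimal* if, for every $\theta\in\Theta$, it returns a good arm with probability at least $1-\delta$. With $\tau$ denoting its number of pulls, let
$$N(K)=\sup_{\text{arm sets}}\ \inf_{\text{strategies}}\ \sup_{\theta\in\Theta}\mathbb E_\theta\tau .$$
The first supremum is over sets of at most $K$ arms in $\mathbb R^d$, and the infimum is over $(\epsilon,\delta)$-optimal strategies.

Our general result allows the arms to be arbitrarily poor.

**Assumption 1.** Either $I=(-\infty,z_0]$ and $\dot\mu$ has a finite limit at $-\infty$, or $I=\mathbb R$ and the rewards are bounded. In the second case we put $z_0=0$.

If the rewards are bounded below, the limit exists and equals zero, because $P_z$ converges in mean square to the left end of its support. Under Assumption 1, $k_\mu$ is finite and $\mu$ is bounded above. Also, $c_\mu=0$ if and only if $\dot\mu(z)\to0$ as $z\to-\infty$.

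**Definition 2.** A pair $(z,h)\in I\times(0,\infty)$ is an *$\epsilon$-drop* if $\mu(z)-\mu(z-h)\ge\epsilon$. For $\Lambda>1$, let
$$\gamma(\epsilon,\Lambda)=\inf\bigl\{h\,[\mu(z-h)-\mu(z-\Lambda h)]:(z,h)\text{ is an $\epsilon$-drop}\bigr\}.$$
The link has a *plateau* if there is an $\epsilon>0$ such that $\gamma(\epsilon,\Lambda)=0$ for every $\Lambda>1$.

By (2), a plateau means that a bad arm may reveal almost nothing about how far its predictor lies below the best one, even to within a large factor. A plateau forces $c_\mu=0$, because every $\epsilon$-drop has $h\ge\epsilon/k_\mu$. We will see that a plateau is ruled out by the condition
$$\text{the rewards are bounded below and }\liminf_{z\to-\infty}z^2\dot\mu(z)>0.\tag{Q}$$

Our second result concerns one family.

**Assumption 2.** The measure $\nu$ is Lebesgue measure on $(0,\infty)$, and $I=\{z:1\le-z\le V\}$ with $2\le V\le\infty$.

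In this case arm $a$ has exponential rewards with rate $v_a=-\theta^\top x^a$ and mean $1/v_a$. We have $k_\mu=1$ and $c_\mu=V^{-2}$. For rates $v$ and $v'$, the right side of (2) is $(v-v')^2/(vv')$.

## 3. The Proposed Algorithms

Both algorithms run $T$ rounds of the following steps:

1. Draw $m$ arms independently from a distribution $p_t$, and pull each several times.
2. *Mark* every arm, drawn or not, about which this round's data support a conclusion.
3. Multiply the weight of each marked arm by $e^{-\eta}$, and normalize to obtain $p_{t+1}$.

The distribution $p_1$ is uniform. The cost of a round does not depend on $K$, and order $\log K$ rounds suffice. We write $x_1,\dots,x_m$ for the feature vectors drawn in a round.

### 3.1. Confidence Sets

**General rewards.** Pull each drawn arm $n$ times. If its average reward is $\bar r$, let $\ell(w)=w\bar r-A(w)$ and form the likelihood set
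$$J=\bigl\{w\in I:\ \textstyle\sup_{I}\ell-\ell(w)\le\beta/n\bigr\}.\tag{3}$$
This is an interval because $\ell$ is concave. Given the list $(x_i,J_i)_{i\le m}$, let $U=\max_i\sup\mu(J_i)$, and call an arm attaining this maximum the *leader*. The list *clears* arm $a$ if
$$\mu(\theta'^\top x^a)\le U+\epsilon/2\quad\text{for every $\theta'\in\Theta$ such that $\theta'^\top x_i\in J_i$ for all $i$.}$$
This can be checked by linear programming.

**Exponential rewards.** A *measurement* of an arm consists of three pulls, and its value is $2$ divided by the sum of the three rewards. It equals the arm's rate times a variable $\xi$. The moments of the gamma law with shape 3 give
$$\mathbb E\xi=1,\qquad\mathbb E\xi^2=2,\qquad\mathbb E\xi^{-2}=3.\tag{4}$$
From the $i$th drawn arm, take one reward $r_i$ and two measurements $Y_i,Y_i'$. For each $x^a$ in the span of $x_1,\dots,x_m$, let $w^a$ minimize $\sum_iw_i^2/r_i^2$ subject to $\sum_iw_ix_i=x^a$. Define
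$$\hat v_a=\sum_iw^a_iY_i,\qquad\hat\sigma_a^2=\sum_i(w_i^aY_i')^2.$$
Arm $a$ is *certified* if it lies in this span and $\hat v_a\ge20\hat\sigma_a$.

### 3.2. The Algorithms

Suppose that the link has no plateau, and choose $\Lambda$ with $\gamma=\gamma(\epsilon/2,\Lambda)>0$. Let
$$M=\lceil12\Lambda(d+1)\rceil,\quad m_0=M^{d+1}+d+2,\quad m=\Bigl\lceil\frac{4m_0}\delta\Bigr\rceil,\quad\beta=\log\frac{8(m+1)}\delta .$$
Let $n$ be the least integer exceeding $\max\{32k_\mu\beta/\epsilon^2,\,4\beta/\gamma\}$. Under (Q), we instead use $m_0=2d+3$ and $\gamma=b/(8m)$ in these formulas, where $b=b(\epsilon/2)$ comes from Lemma 4 below.

**Algorithm 1 (general rewards).**

1. Run $T=\lceil8\delta^{-2}\log K\rceil$ rounds with $\eta=\delta$, marking the cleared arms.
2. Return the leader of a uniformly random round.

For the second algorithm, assume without loss of generality that the features span $\mathbb R^d$.

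**Algorithm 2 (exponential rewards).**

1. *Thinning.* If $V<\infty$, keep a maximal set of arms whose pairwise distances exceed $1/2$ in the seminorm $\sup_{\theta\in\Theta}|\theta^\top x|$. Represent every other arm by a kept arm within distance $1/2$. If $V=\infty$, keep all arms. Let $K'$ be the number kept.
2. *Rough estimates.* On the kept arms, run $T=\lceil103\log(2(K'+1)/\delta)\rceil$ rounds with $\eta=1$ and $m=C_0d$, marking the certified arms. Here $C_0$ is an absolute constant. Let $\tilde v_a$ be the median of $\hat v_a$ over the rounds that certify $a$, or $1$ if there are none. Give every other arm the value of its representative.
3. *Design.* Put $y^a=x^a/\tilde v_a$. Choose a distribution $\pi$ such that $\Sigma=\sum_a\pi_ay^ay^{a\top}$ satisfies $y^{a\top}\Sigma^{-1}y^a\le d$ for all $a$. If $K\le5^d$, let $\mathcal N=\{y^a:a\in[K]\}$. Otherwise, let $\mathcal N$ be the image under $2\sqrt d\,\Sigma^{1/2}$ of a $1/2$-net of the unit sphere with at most $5^d$ points.
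4. *Refinement.* Repeatedly draw $a\sim\pi$, take a measurement $Y$, and record $\Sigma^{-1}y^aY/\tilde v_a$. Collect $\lceil8\log(2|\mathcal N|/\delta)\rceil$ groups of $\lceil28800d/\epsilon^2\rceil$ records. For $u\in\mathcal N$, estimate $-\theta^\top u$ by the median of the inner products of $u$ with the group means.
5. *Output.* Write each $y^a$ as a convex combination of $\mathcal N$. Combine the estimates with the same coefficients and multiply by $\tilde v_a$ to obtain $\check v_a$. Return an arm minimizing $\check v_a$.

Step 4 is a median-of-means version of the estimator of Camilleri et al. (2021). The main work lies in step 2, which finds every rate to within a constant factor, however widely the rates are spread.

## 4. Theoretical Analysis

**Theorem 1.** *Under Assumption 1, there is an $\epsilon_0>0$, depending only on $\nu$ and $I$, with the following property. Fix $d\ge3$, $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/4$. As $K\to\infty$:*

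1. *If $c_\mu>0$, then $N(K)$ is bounded.*
2. *If $c_\mu=0$ and the link has no plateau, then $N(K)$ is of order $\log K$.*
3. *If the link has a plateau, then $N(K)$ is of order $K$.*

*Under (Q), case 2 applies and $N(K)\le Cd^2\log d\,\log K$, where $C$ does not depend on $d$ or $K$.*

**Theorem 2.** *Under Assumption 2, let $d\ge3$, $K\ge d^2$, $0<\epsilon\le1/16$ and $0<\delta\le1/4$. Then $N(K)$ lies between two positive absolute constants times (1). Algorithm 2 attains the upper bound with a deterministic number of pulls.*

Theorem 1 excludes growth rates such as $\log\log K$, $\log^2K$ and $\sqrt K$. In particular, a slope that tends to zero arbitrarily slowly already costs $\log K$. Theorem 2 shows that, for exponential rewards, flatness contributes only an additive term that is free of $\epsilon$.

The proofs use the following standard results.

**Lemma 1.**

(a) *(Cesa-Bianchi and Lugosi 2006, Theorem 2.2.) If $\mathcal M_t$ is the set marked in round $t$, then every arm is marked in at least $\sum_{t\le T}p_t(\mathcal M_t)-\eta^{-1}\log K-\eta T/8$ rounds.*

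(b) *(Kiefer and Wolfowitz 1960.) For every finite spanning set $\{y^a\}\subset\mathbb R^d$, a distribution $\pi$ as in step 3 of Algorithm 2 exists.*

(c) *(Fano's inequality.) For laws $\mathbb P,\mathbb Q$ and an event $E$, we have $\mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$.*

(d) *(Kaufmann et al. 2016, Lemma 1.) Suppose that two instances differ only in arm $a$, which has mutually absolutely continuous laws $P$ and $P'$. If an event determined at an almost surely finite stopping time has probability at least $1-\delta$ in the first and at most $\delta<1/2$ in the second, then the expected number of pulls of $a$ in the first is at least $(1-2\delta)\log\frac{1-\delta}\delta\big/\mathrm{KL}(P\|P')$.*

**Lemma 2.** *Let $y_0,\dots,y_m\in\mathbb R^D$.*

(a) *Some of these vectors form a basis of their span in which every $y_i$ has coordinates in $[-1,1]$.*

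(b) *Let $H$ be the orthogonal projection onto the column space of the matrix with rows $y_i^\top$. Then $\operatorname{tr}H\le D$. If $H_{jj}<1$, the minimum-norm solution of $y_j=\sum_{i\ne j}c_iy_i$ is $c_i=H_{ji}/(1-H_{jj})$, and $\sum_{i\neq j} c_i^2=H_{jj}/(1-H_{jj})$.*

*Proof.* For (a), take a basis of maximal volume and apply Cramer's rule (Awerbuch and Kleinberg 2008). For (b), $H$ fixes the matrix, so $y_j=\sum_iH_{ji}y_i$ and $c$ is a solution. It has the form $c_i=g^\top y_i$ for some $g$, so it is orthogonal to every solution of the homogeneous equation. Finally, $\sum_iH_{ji}^2=H_{jj}$. ∎

### 4.1. $(\epsilon,\delta)$-Optimality of the Proposed Algorithms

We begin with the intervals (3).

**Lemma 3.** *The interval $J$ is almost surely nonempty, and it contains the true predictor $z$ with probability at least $1-2e^{-\beta}$. All $w<w'$ in $J$ satisfy*
$$\frac{(\mu(w')-\mu(w))^2}{4k_\mu}\le\int_w^{w'}\min\{s-w,\,w'-s\}\,\dot\mu(s)\,ds\le\frac{2\beta}n.\tag{5}$$

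*Proof.* For each $s\in I$, the likelihood ratio $e^{n(\ell(s)-\ell(z))}$ has mean one, so it exceeds $e^\beta$ with probability at most $e^{-\beta}$. For $s>z$, these events are nested half-lines in $\bar r$, so their union obeys the same bound. The same holds for $s<z$, which proves the coverage claim. Since $\beta$ is arbitrary, $\sup_I\ell$ is almost surely finite, and $J$ is nonempty.

The integral in (5) equals $2\ell(\frac{w+w'}2)-\ell(w)-\ell(w')$, which is at most $2\beta/n$. For the left inequality, use $s-w\ge(\mu(s)-\mu(w))/k_\mu$ and $w'-s\ge(\mu(w')-\mu(s))/k_\mu$, and integrate with respect to $\mu(s)$. ∎

**Lemma 4.** *Under Assumption 1 and (Q), for each $\epsilon>0$ there is a $b=b(\epsilon)>0$ such that $\dot\mu\ge b/h^2$ on $[z-2h,z-h]$ for every $\epsilon$-drop $(z,h)$. Hence $\gamma(\epsilon,2)\ge b$, and there is no plateau.*

*Proof.* Since $\mu$ is bounded on $I$, there is a $Z>0$ such that every $\epsilon$-drop has $z\ge-Z$ and $z-h\le Z$. By (Q) and continuity, $(1+|s|)^2\dot\mu(s)$ is bounded away from zero on $I\cap(-\infty,Z]$. On $[z-2h,z-h]$ we have $1+|s|\le1+Z+2h$. This is at most a constant times $h$, because $h\ge\epsilon/k_\mu$. ∎

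The next lemma shows that one round clears most of the current weight, however many arms there are.

**Lemma 5.** *Suppose that Assumption 1 holds and there is no plateau. For every distribution $p$, a round of Algorithm 1 clears a set of expected $p$-measure at least $1-\delta/2$.*

*Proof.* For the analysis, draw one more arm from $p$, with its own interval. The pairs $(x_i,J_i)_{i=0}^m$ are exchangeable. The expected uncleared measure therefore equals the expected fraction of indices $j$ that are not cleared by the other $m$ pairs. All $m+1$ intervals are correct with probability at least $1-\delta/4$, and $m_0/(m+1)\le\delta/4$. It thus suffices to show that at most $m_0$ indices are uncleared when all intervals are correct.

Compute $U$ and a leading index from all $m+1$ pairs. Deleting any other pair leaves $U$ unchanged. If $U+\epsilon/2\notin\mu(I)$, then this number exceeds every possible mean, and every index other than the leader is cleared. Otherwise, define
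$$\bar z=\mu^{-1}(U+\epsilon/2),\qquad h_i=\bar z-\sup J_i>0,\qquad y_i=(1,x_i)/h_i\in\mathbb R^{d+1}.$$
Each $(\bar z,h_i)$ is an $\epsilon/2$-drop. For a parameter $\theta'$, let $u'=(\bar z,-\theta')$, so that $u'^\top y_i=(\bar z-\theta'^\top x_i)/h_i$. A non-leading index $j$ is cleared if $u'^\top y_j>0$ for every $\theta'$ consistent with the other pairs.

*General parameters.* Suppose that $J_i$ contained $\bar z-3\Lambda h_i$. Applying (5) on $[\bar z-3\Lambda h_i,\bar z-h_i]$ and using the drop $(\bar z,2h_i)$ would give
$$\frac{2\beta}n\ge h_i\,[\mu(\bar z-2h_i)-\mu(\bar z-2\Lambda h_i)]\ge\frac\gamma2,$$
contrary to the choice of $n$. Hence $\theta'^\top x_i\in J_i$ implies $u'^\top y_i\in[1,3\Lambda]$.

Take the basis in Lemma 2(a), and divide the coordinate cube into at most $M^{d+1}$ cells of side $2/M$. Suppose that $j$ is not the leader, is not in the basis, and shares its cell with another index $i$. This excludes at most $m_0$ indices. If $\theta'$ is consistent with the pairs other than $j$, then
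$$u'^\top y_j\ge u'^\top y_i-(d+1)\cdot\frac2M\cdot3\Lambda\ge\frac12.$$
Thus $j$ is cleared.

*Parameters under (Q).* Let $\rho=1/(2\sqrt m)$. By Lemma 4, the integral in (5) over $[\bar z-(1+\rho)h_i,\bar z-h_i]$ is at least $b\rho^2/4=\gamma/2>2\beta/n$. Hence $\theta'^\top x_i\in J_i$ implies $u'^\top y_i\in[1,1+\rho]$. The true vector $u=(\bar z,-\theta)$ satisfies this for every $i$.

At most $2(d+1)$ indices have $H_{jj}>1/2$. For any other non-leading $j$, Lemma 2(b) gives $y_j=\sum_{i\ne j}c_iy_i$ with $\sum|c_i|\le\sqrt m$. Therefore $u'^\top y_j\ge u^\top y_j-\rho\sqrt m\ge1/2$, and $j$ is cleared. ∎

**Proposition 1.** *Under the hypotheses of Lemma 5, Algorithm 1 is $(\epsilon,\delta)$-optimal. It uses $mnT=O(\log K)$ pulls, which is $O(d^2\log d\,\log K)$ under (Q).*

*Proof.* Take expectations in Lemma 1(a) and apply Lemma 5. A uniformly random round clears $a^*$ with probability at least
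$$1-\frac\delta2-\frac{\log K}{\delta T}-\frac\delta8\ge1-\frac{3\delta}4.$$
The intervals of that round are all correct with probability at least $1-\delta/4$. When both events occur, $\mu_{a^*}\le U+\epsilon/2$. By (5), the leader's mean is at least $U-\sqrt{8k_\mu\beta/n}>U-\epsilon/2$, so the leader is good. Under (Q), $m=O(d)$ and $n=O(d\log d)$. ∎

We now turn to exponential rewards.

**Lemma 6.** *If $C_0$ is large enough, a round of Algorithm 2 has the following properties for every distribution $p$.*

(a) *For each arm $a$, the probability that it is certified and $|\hat v_a-v_a|>\hat v_a/2$ is at most $0.03$.*

(b) *The certified arms have expected $p$-measure at least $0.97$.*

*Proof.* Write $v_i$ for the rate of the $i$th drawn arm, and condition on these arms and on $r_1,\dots,r_m$. By (4), $\hat v_a$ has mean $v_a$ and variance $\sigma_a^2=\sum_i(w_i^av_i)^2$. The ratio $\hat\sigma_a^2/\sigma_a^2$ is independent of $\hat v_a$ and is a convex combination of copies of $\xi^2$. It has mean 2, and by Jensen's inequality its reciprocal has mean at most 3. Therefore
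$$\mathbb E\bigl[(\hat v_a-v_a)^2/\hat\sigma_a^2\bigr]\le3.$$
The event in (a) implies $|\hat v_a-v_a|>10\hat\sigma_a$, so (a) follows from Markov's inequality.

For (b), draw one more arm from $p$, indexed by $0$, with its own reward $r_0$. Let $y_i=r_ix_i$ and $\zeta_i=r_iv_i$. The pairs $(y_i,\zeta_i)_{i=0}^m$ are independent and identically distributed, and each $\zeta_i$ is standard exponential. With $H$ as in Lemma 2(b), symmetry gives $\mathbb EH_{00}\le d/m$.

If $H_{00}\le1/2$, then $x_0$ is in the span of the drawn arms, and its coefficients are $w_i^0=H_{0i}r_i/((1-H_{00})r_0)$. Consequently,
$$\frac{\sigma_0^2}{v_0^2}\le\frac{4Z}{\zeta_0^2},\qquad\text{where }Z=\sum_{i=0}^mH_{0i}^2\zeta_i^2 .$$
Exchanging the indices $0$ and $i$ in each term, and then using the Cauchy–Schwarz inequality, gives
$$\mathbb EZ=\mathbb E[H_{00}\zeta_0^2]\le\sqrt{24d/m}.$$
Let $\alpha=10^{-3}$. The extra arm lies in the span and satisfies $\sigma_0\le\alpha v_0$, except with probability at most
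$$\mathbb P(H_{00}>\tfrac12)+\mathbb P(\zeta_0<\alpha)+\mathbb P(Z>\alpha^4/4)\le\frac{2d}m+\alpha+\frac4{\alpha^4}\sqrt{\frac{24d}m}.$$
This is at most $0.01$ for large $C_0$. Given $\sigma_0\le\alpha v_0$, the events $\hat v_0<v_0/2$ and $\hat\sigma_0>v_0/40$ have probabilities at most $4\alpha^2$ and $3200\alpha^2$. If neither occurs, the arm is certified. ∎

**Proposition 2.** *Under Assumption 2, with probability at least $1-\delta$, Algorithm 2 has $|\check v_a-v_a|\le0.3\epsilon v_a$ for all $a$ and returns a good arm. Its number of pulls is at most an absolute constant times (1).*

*Proof.* Apply the Azuma–Hoeffding inequality to Lemma 6. Except with probability $(K'+1)e^{-2(0.07)^2T}\le\delta/2$, we have $\sum_tp_t(\mathcal M_t)\ge0.9T$, and each kept arm experiences the event in Lemma 6(a) at most $0.1T$ times. By Lemma 1(a), each kept arm is then certified at least $0.9T-\log K'-T/8\ge T/2$ times. Its median estimate thus lies in $[2v_a/3,2v_a]$. The rate of a representative differs from $v_a$ by at most $1/2\le v_a/2$, so $\tilde v_a\in[v_a/3,3v_a]$ for all arms.

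On this event, a record in step 4 has mean $-\theta$. By (4), its inner product with $u\in\mathcal N$ has second moment at most $18u^\top\Sigma^{-1}u\le72d$. Each group mean is therefore accurate to $\epsilon/10$ in direction $u$ with probability at least $3/4$. By Hoeffding's inequality, all the medians have this accuracy with probability at least $1-\delta/2$.

The convex hull of a $1/2$-net of the unit sphere contains the ball of radius $1/2$, so step 5 is well defined. It gives $|\check v_a-v_a|\le\epsilon\tilde v_a/10\le0.3\epsilon v_a$. The returned arm then has mean at least $(1-0.6\epsilon)\mu_{a^*}$, and it is good because $\mu_{a^*}\le1$.

Every arm has seminorm at most $V$, so a volume comparison gives $K'\le\min\{K,(1+4V)^d\}$. Step 2 uses $7mT=O(d\log(K'/\delta))$ pulls. Step 4 uses $O(d\epsilon^{-2}\log(|\mathcal N|/\delta))$ pulls, where $|\mathcal N|\le\min\{K,5^d\}$. ∎

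### 4.2. Lower Bounds on the Stopping Time

Throughout this subsection $\delta\le1/4$, and feature vectors are padded with zeros when necessary. We use one reduction repeatedly. Suppose that an $(\epsilon,\delta)$-optimal strategy has $\mathbb E_\theta\tau\le N$ for every $\theta$. Run it for $\lfloor4N\rfloor$ pulls, adding arbitrary pulls if it stops early, and then pull its answer, if it has one. By Markov's inequality, this gives a sampling rule such that
$$\text{for every $\theta$, pull number $n=\lfloor4N\rfloor+1$ is good with probability at least $1/2$.}\tag{6}$$
It therefore suffices to bound $n$ from below. We also use the fact that changing each reward law by at most $\rho$ in total variation changes the law of $n$ pulls by at most $n\rho$.

**Proposition 3.** *Under Assumption 1, if $d\ge3$ and $\gamma(\epsilon,K^2)=0$, then $N(K)\ge(K-2)/8$.*

*Proof.* Let $x^j=(1,j,j^2)$ for $j\in[K]$, and fix a rule satisfying (6). For an $\epsilon$-drop $(z,h)$, define $\theta_i$ by
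$$\theta_i^\top x^j=z-h(i-j)^2 .$$
Under $\theta_i$, only arm $i$ is good, and all other predictors lie in $[z-K^2h,z-h]$. By (2) and Pinsker's inequality, for any $\rho>0$ we can choose the drop so that all their laws are within $\rho$ of $P_{z-h}$ in total variation.

Let $E_i$ be the event that arm $i$ is among the first $n$ pulls. Its probability does not depend on the law of arm $i$. If $\mathbb Q$ is the environment in which every arm has law $P_{z-h}$, it follows that $1/2\le\mathbb Q(E_i)+n\rho$. Sum over $i$, use $\sum_i\mathbb Q(E_i)\le n$, and let $\rho\to0$ to obtain $n\ge K/2$. ∎

**Proposition 4.** *Under Assumption 1, let $d\ge3$, $c_\mu=0$ and $\epsilon<\mu(z_0)-\inf_I\mu$. Then $N(K)\ge(\lfloor\log_2K\rfloor-6)/24$.*

*Proof.* Let $L=\lfloor\log_2K\rfloor$, and index the arms by the $L$-bit integers $t$. Let $m_j(t)$ be the average of the integers that share the first $j$ bits of $t$, and define
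$$\phi_j(s,t)=(t-m_j(s))^2-(t-m_j(t))^2.$$
This is zero if $s$ and $t$ share their first $j$ bits, and it lies in $[1,4^L]$ otherwise.

Choose $G_L$ so that $(z_0,G_L)$ is an $\epsilon$-drop. Since $\dot\mu$ vanishes at $-\infty$, we can successively choose $G_{L-1},\dots,G_1>0$ such that
$$\Bigl(4^L\sum_{i>j}G_i\Bigr)^2\sup_{z\le z_0-G_j}\dot\mu(z)\le4^{-L}.\tag{7}$$
Let $x^t=(1,t,F(t))$, where $F(t)=\sum_jG_j[t^2-(t-m_j(t))^2]$. Expanding the squares shows that for each $s$ there is a $\theta_s$ with
$$\theta_s^\top x^t=z_0-\sum_{j=1}^LG_j\phi_j(s,t).$$
Under $\theta_s$, only arm $s$ is good.

Suppose that $t$ first differs from $s$ at bit $j$. By (2), (7) and Pinsker's inequality, its reward law is within $2^{-L}$ in total variation of $P_{z_0-G_j\phi_j(s,t)}$. This law depends only on $t$ and the first $j$ bits of $s$. Replace the rewards by draws from these laws, and also disclose those $j$ bits, or all $L$ bits if $t=s$.

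What remains is the prefix-guessing problem studied by Droste et al. (2006). Let $s$ be uniform. The undisclosed bits remain uniform given the history, so a pull discloses at least $i$ new bits with probability at most $2^{1-i}$. Thus $n$ pulls disclose at most $2n$ bits in expectation. Pulling $s$ discloses all $L$ bits, so (6) gives
$$\frac12\le\frac{2n}L+n2^{-L}\le\frac{3n}L.\qquad∎$$

The next two propositions concern exponential rewards, and $c$ denotes a positive absolute constant. The first shows that each factor of a fixed size in the range of the rates costs order $d^2$ pulls. At a single scale, a similar $d^2$ cost for noisy quadratics appears in Shamir (2013).

**Proposition 5.** *There is an absolute integer constant $B$ with the following property. Under the hypotheses of Theorem 2, let $k=d-2$, and let $L\ge4$ be an integer with $B^{kL}\le K$ and $B^{2L}\le V$. Then $N(K)\ge ck^2L$.*

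*Proof.* Index the arms by $t\in\{0,\dots,B^L-1\}^k$, with features $(1,t,\|t\|^2)$. Draw $s$ uniformly from the same grid, and use the rates
$$v_s(t)=1+\|s-t\|^2/k\in[1,V].$$
A good arm has $\|s-t\|<\sqrt k$.

For $0\le j<L$, let $R_j=\sqrt kB^j$ and $s_{[j]}=B^j\lfloor s/B^j\rfloor$, with the floor taken coordinatewise. Then $\|s-s_{[j]}\|\le R_j$. Call $t$ *$j$-close* if $\|t-s_{[j]}\|\le2R_j$. A good arm is $j$-close for every $j$, and an arm that is not $j$-close has $\|s-t\|>R_j$.

Let $n_0=\lceil k^2/B^6\rceil$. Continue the rule in (6) indefinitely, and split its first pulls into consecutive blocks numbered $L-1,\dots,0$. Block $j$ is the longest run of at most $n_0$ subsequent pulls none of which is $j$-close; it may be empty. Call it *full* if it has $n_0$ pulls. We claim that each block is full with probability at least $4/5$.

*An auxiliary experiment.* Fix $j$. Let $\omega\in\{0,\dots,B-1\}^k$ collect the base-$B$ digits of $s$ that multiply $B^j$. Condition on all other digits and on the rule's internal randomness. The boundaries of the blocks $l>j$ are then functions of the observed history.

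Run those blocks, and then make exactly $n_0$ further pulls, which we assign to block $j$. Do not observe the reward of the last one. Give a pull $t$ in block $l\ge j$ the rate $1+D/k$, where
$$D=\max\{\|s-t\|^2,R_l^2\}.$$
This agrees with the real experiment until a pull assigned to block $j$ is $j$-close. Hence the real block $j$ fails to be full with the same probability as the event $E$ that one of these $n_0$ pulls is $j$-close.

*The information gathered.* Let $W$ be the auxiliary history and $\mathbb P_s$ its law. Let $s^i$ be $s$ with $\omega_i$ set to zero. Since the digits are independent, the mutual information satisfies
$$\mathcal I(\omega;W)\le\sum_{i=1}^k\mathcal I(\omega_i;W\mid\omega_{-i})\le\sum_{i=1}^k\mathbb E\,\mathrm{KL}(\mathbb P_s\|\mathbb P_{s^i}).$$
Consider one pull in block $l$. Let $D_i$ be the value of $D$ under $s^i$, and put $\rho=B^{j+1-l}$. Since $\|s-s^i\|\le B^{j+1}$,
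$$|D-D_i|\le2B^{j+1}|s_i-t_i|+B^{2j+2},\qquad D/D_i\le(1+\rho)^2.$$
By (2) and $D\ge kB^{2l}$, the $k$ divergences contributed by this pull sum to at most
$$\sum_i\frac{(D-D_i)^2}{DD_i}\le\frac{(1+\rho)^2(8\rho^2+2\rho^4)}k.$$
This is at most $40\rho^2/k$ when $l>j$, and at most $40B^6/k$ when $l=j$. For $B\ge7$, the chain rule therefore gives
$$\mathcal I(\omega;W)\le\frac{41n_0+40B^6(n_0-1)}k\le81k .$$

*The chance of a close pull.* For fixed $t$, being $j$-close confines $\omega$ to a ball of radius $2\sqrt k$. The unit cubes around its integer points lie in a ball of radius $2.5\sqrt k$, whose volume is at most $(2.5\sqrt{2\pi e})^k\le11^k$. If $\omega$ and $W$ were independent, $E$ would thus have probability at most $n_0(11/B)^k\le(33/B)^k$. Lemma 1(c) gives
$$\mathbb P(E)\le\frac{82}{\log(B/33)}\le\frac15$$
for large $B$, which proves the claim.

By Markov's inequality, more than $L/2$ blocks are full with probability at least $3/5$. No block contains a good arm, so (6) forces $n>n_0L/2\ge2$. Hence $N\ge n/8\ge k^2L/(16B^6)$. ∎

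**Proposition 6.** *Under the hypotheses of Theorem 2,*
$$N(K)\ge\frac{cd}{\epsilon^2}\Bigl(\min\{\log K,d\}+\log\frac1\delta\Bigr).$$

*Proof.* *The confidence term.* We follow Mannor and Tsitsiklis (2004). Take the $d$ coordinate vectors as arms, with mean $1/2+\epsilon$ for the first and $1/2$ for the others. Raising any other arm to $1/2+2\epsilon$ makes it the only good arm, at a divergence of at most $16\epsilon^2$ per pull. Lemma 1(d) gives
$$N(K)\ge\frac{(d-1)\log(1/\delta)}{64\epsilon^2}.$$
This also proves the proposition when $d<4q_0^2$, where $q_0$ is a fixed prime with $\log q_0>48$. Assume from now on that $d\ge4q_0^2$.

*The arms.* For a prime $q$, put $k(q)=\lceil d/(4q^2)\rceil$. Let $q\ge q_0$ be the smallest prime with $q^{3k(q)}\le K$, and write $k=k(q)$. By Bertrand's postulate there is a prime in $[\sqrt d/2,\sqrt d]$, and it qualifies. Hence $q\le\sqrt d$ and $d/4\le kq^2\le d$.

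If $q=q_0$, then $k\ge d/(4q_0^2)$. Otherwise, the preceding prime is at least $q/2$ and does not qualify, so $\log K\le12k\log q$. In both cases,
$$k^2q^2\log q\ge cd\min\{\log K,d\}.\tag{8}$$

We use a product of the polynomial designs of DeVore (2007). An arm is a tuple $f=(f_1,\dots,f_k)$ of polynomials of degree at most two over $\mathbb F_q$. Its feature vector $x^f\in\{0,1\}^{kq^2}$ concatenates the indicators of their graphs. Let $\alpha(f_i,g_i)$ be the fraction of $\mathbb F_q$ on which $f_i$ and $g_i$ agree. It is at most $2/q$ unless $f_i=g_i$.

Draw $g$ uniformly among the arms, and let $\lambda=16\epsilon\le1$. The parameter $\theta=-(2\cdot\mathbf1-\lambda x^g)/(kq)$ gives the rates
$$v_g(f)=2-\frac\lambda k\sum_{i=1}^k\alpha(f_i,g_i)\in[1,2].\tag{9}$$
If $f$ matches $g$ in at most half of its components, its rate exceeds the smallest by at least $\lambda/4$. Its gap is then at least $\lambda/16=\epsilon$. By (6), we can therefore fix an index $i$ and the components $g_{-i}$ so that the $n$th pull has $f_i=g_i$ with probability at least $1/4$.

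*One component.* Suppose that $n\le k^2q^2\log q/(64\lambda^2)$, and let $n_1=\lceil k^2/\lambda^2\rceil$. Form a list containing the $i$th component of the last pull and every polynomial used in that position at least $n_1$ times. Let $E$ be the event that $g_i$ is on the list.

Let $\mathbb Q$ be the environment obtained by deleting the $i$th summand in (9). Its history is independent of $g_i$, so
$$\mathbb Q(E)\le(1+n/n_1)/q^3\le q^{-1/2}.$$
Let $\mathbb P$ follow (9) until $g_i$ has been used $n_1$ times in position $i$, and follow $\mathbb Q$ afterwards. The switch occurs only after $E$ is assured, so $\mathbb P(E)\ge1/4$. For the joint laws of $g_i$ and the history, (2) gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{\lambda^2}{k^2}\Bigl(n_1+\frac{4n}{q^2}\Bigr)\le2+\frac{\log q}{16}.$$
Lemma 1(c) now yields $\mathbb P(E)\le1/8+6/\log q<1/4$, a contradiction. Thus $n>k^2q^2\log q/(64\lambda^2)$, and (8) completes the proof. ∎

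### 4.3. Proofs of the Theorems

*Proof of Theorem 1.* If there is a plateau, let $\epsilon_0$ witness it. Every smaller $\epsilon$ is then also a witness. Otherwise, take any positive $\epsilon_0<\mu(z_0)-\inf_I\mu$.

*Case 1.* Choose a basis of arms by Lemma 2(a), and pull each of them $n$ times. Estimate each of their predictors by any point of the interval (3), with $\beta=\log(2d/\delta)$. By (5), these intervals have length at most $\sqrt{8\beta/(nc_\mu)}$. With probability at least $1-\delta$, linear extension estimates every predictor to within $d$ times this length. The arm with the largest estimate is then good if $n>32d^2k_\mu^2\beta/(c_\mu\epsilon^2)$, a bound free of $K$.

*Case 2.* Combine Propositions 1 and 4. The statement about (Q) follows from Lemma 4 and Proposition 1.

*Case 3.* Proposition 3 gives the lower bound. For the upper bound, use Median Elimination (Even-Dar et al. 2006) with the estimates from Lemma 3. In stage $l\ge1$, let $\epsilon_l=(3/4)^l\epsilon/4$ and $\delta_l=2^{-l}\delta$. Estimate each surviving mean to within $\epsilon_l/2$ with failure probability $\delta_l/3$, and keep the better half, rounding up. Stop when one arm remains.

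The best surviving mean falls by more than $\epsilon_l$ only if its own estimate fails or at least half of the estimates fail. By Markov's inequality, this has probability at most $\delta_l$. The strategy is thus $(\epsilon,\delta)$-optimal, and it uses $O(\sum_lK2^{-l}(16/9)^ll)=O(K)$ pulls. ∎

*Proof of Theorem 2.* Proposition 2 gives the upper bound, and Proposition 6 gives the second term of the lower bound. For the first term, let
$$L=\Bigl\lfloor\frac1{\log B}\min\Bigl\{\frac{\log K}{d-2},\frac{\log V}2\Bigr\}\Bigr\rfloor.$$
If $L\ge4$, apply Proposition 5 and recall that $\log(1/c_\mu)=2\log V$. If $L<4$, then $\min\{\log K,d\log V\}\le8d\log B$. The first term of (1) is then at most a constant times the second. ∎

## 5. Results for Particular Reward Families

The plateau condition is easy to check for the usual outcome distributions.

**Corollary 1.** *In the setting of Theorem 1, suppose that the rewards are bounded below. Then $N(K)$ is of order $\log K$ or of order $K$. It is of order $\log K$ under (Q), and of order $K$ if $\nu$ has an atom at the left end of its support.*

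*Proof.* Here $c_\mu=0$, so only the last claim needs proof. Shift the left end of the support to zero. Then $A(z)\ge\log\nu(\{0\})$, so the nonnegative increasing function $\mu=\dot A$ is integrable at $-\infty$. Hence $h\mu(z_0-h)\to0$ as $h\to\infty$, which gives a plateau. ∎

| Rewards | Relevant property | $N(K)$ |
|---|---|---|
| Gaussian | constant $\dot\mu$ | bounded |
| Exponential, gamma | $\dot\mu(z)\propto z^{-2}$ | order $\log K$ |
| Inverse Gaussian | $\dot\mu(z)\propto(-z)^{-3/2}$ | order $\log K$ |
| Truncated exponential ($\nu$ uniform on $[0,1]$) | $\dot\mu(z)\sim z^{-2}$ | order $\log K$ |
| Bernoulli, binomial, Poisson, negative binomial | atom at zero | order $K$ |

Both unbounded growth rates therefore occur among rewards in $[0,1]$. The constructions have two further consequences for experimental practice.

**Binarizing outcomes.** Kazerouni and Wein threshold a continuous affinity in their drug experiment and observe that this discards information. The loss can be exponential. Take exponential rewards with $V=\infty$, and suppose that only the indicator of exceeding a fixed positive threshold is recorded. In the proof of Proposition 3, set $z=-1$ and let $h\to\infty$. Every bad arm then returns zero with probability tending to one, so the same proof requires $(K-2)/8$ expected pulls. The argument also applies if all values below a fixed detection limit are recorded as zero. With the original outcomes, $O(d\log K)$ pulls suffice for fixed $\epsilon$ and $\delta$.

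**Static designs.** The logarithmic rate requires adaptivity. In the construction of Proposition 4, the last bit of $s$ is disclosed only by pulling $s$ or the arm that differs from it in that bit alone. A strategy whose $n$ pulls are fixed in advance therefore succeeds with probability at most $1/2+2n2^{-L}$, including the total variation error. For $\delta\le1/4$, it needs $n\ge K/16$.

## 6. Conclusion

When arms may be arbitrarily poor, the reward family determines how much the features can save. The worst-case cost is bounded, logarithmic or linear in the number of arms. For logistic and Poisson rewards, a bound free of $c_\mu$ must keep the factor $K$ of Kazerouni and Wein. For the standard continuous positive families, it can be replaced by $\log K$ and by nothing smaller. For exponential rewards, (1) gives the optimal joint dependence on all the parameters.

The constants in our proofs are large, and we have not tested the algorithms numerically. We leave open the optimal dependence on $d$ for the other families in the logarithmic class. We also leave open whether the trichotomy survives when the rewards are unbounded below and their variance oscillates without a limit.
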